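\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Ls}{\mathcal{L}^{DSL}}
\newcommand{\Ld}{\mathcal{L}^{DDSL}}
\newcommand{\com}{\mathit{com}}

\title{A Propositional Completeness Proof \\ for Deontic Simplicial Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Propositional Completeness Proof for DSL}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Deontic Simplicial Logic (\textbf{DSL}) of Cignarale and Rincon Galeana has a modality for joint commitment, restricted by a stratified grammar. It was proved complete by means of a canonical simplicial model. We give a shorter proof of soundness and completeness for the same language and axioms. The axioms prove that a group is committed to a formula of its own fragment exactly when the group is present and the formula is true. Completeness thereby reduces to propositional reasoning, and every non-theorem fails in a single simplex. For the dynamic extension \textbf{DDSL}, we show that the original axioms are incomplete as stated, because some cases of the reduction are missing. After adding two valid schemata for these cases, we prove soundness and completeness for the whole dynamic language by structural induction, with no complexity measures.
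\end{abstract}

\textbf{Keywords:} Deontic logic, Simplicial complexes, Joint commitments, Completeness

\section{Introduction}

Modalities of the distributed-knowledge kind tend to make completeness proofs laborious, since the relation of a group must be recovered from those of its members. Cignarale and Rincon Galeana \cite{CR} use such a modality, $\D_G$, to express the joint commitments of a group $G$ in a simplicial complex. Their grammar is \emph{stratified}: in $\D_G\varphi$, the formula $\varphi$ may mention only members of $G$. This paper shows that stratification lets the axioms eliminate the modality, apart from the formulas $E_G:=\D_G\top$ which say that $G$ is present.

\textbf{Survey of the literature:}
The logics \textbf{DSL} and \textbf{DDSL} are due to \cite{CR}, which contains the only earlier completeness arguments for them that we know. The static argument adapts the canonical simplicial model of \cite{RDK}. It builds vertices out of maximal consistent sets and proves correctness, presence, existence, vertex-sharing and truth lemmas. The dynamic argument uses reduction axioms in the style of Dynamic Epistemic Logic \cite{DHK}, with termination controlled by a size function on actions and two measures on formulas.

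Several of our ingredients have precedents. Our Locality Lemma is a version, for two models, of the Group Invariance lemma of \cite[Lemma 6]{CR}, and its consequence for $\D_G$ is implicit in their soundness proof for \textbf{R4a}. The principle that a modality is vacuous on a formula depending only on what the modality holds fixed is familiar from fully modalized formulas in \textbf{S5}, and is an axiom of the dependence logic of Baltag and van Benthem \cite{BB}. Atoms for the presence of agents appear in \cite{DKR}. Wang and Cao \cite{WC} used non-standard semantics to show that a list of reduction axioms can be incomplete, and we borrow their method.

\textbf{Main contributions:}
We derive, in the unchanged system \textbf{DSL}, the equivalence
\[
\D_G\varphi\leftrightarrow E_G\wedge\varphi .
\]
The derivation is one induction on $\varphi$, and it replaces the whole canonical construction. What remains is a propositional formula, whose countermodels are single simplices (Theorem~\ref{thm:static}). The decidability of \textbf{DSL}, left open in \cite{CR}, follows at once.

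The dynamic completeness theorem of \cite{CR} is false as stated: the valid formula $[\alpha_H]\top$ need not be derivable, and supplying it is not enough (Proposition~\ref{prop:gap}). We add two valid schemata, and no rules, and prove that the resulting system \textbf{DDSL}$^+$ is sound and complete for the full dynamic language (Theorems~\ref{thm:dsound} and~\ref{thm:dynamic}). Our proofs use the definitions of \cite{CR} and none of its results.

\textbf{Motivating example:}
Suppose that $a$ and $b$ agree that $a$ will cook and $b$ will not, written $\D_{\{a,b\}}(p_a\wedge\neg p_b)$. To evaluate this at a face $X$, we inspect the faces that contain the $a$-vertex and the $b$-vertex of $X$. But those two vertices already decide $p_a\wedge\neg p_b$, so every such face gives the same answer as $X$. Stratification makes this happen for every formula in the scope of a modality.

\textbf{Overview:}
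Section~\ref{sec:DSL} recalls \textbf{DSL}, and Section~\ref{sec:SC1} proves it sound and complete. Section~\ref{sec:prop} records two consequences. Sections~\ref{sec:DDSL} and~\ref{sec:SC2} treat the dynamic logic, and Section~\ref{sec:concl} concludes.

\section{Deontic Logic on Simplicial Complexes}
\label{sec:DSL}

Fix a finite non-empty set $\agents$ of agents and pairwise disjoint countable sets $P_a$ of variables, one for each $a\in\agents$. The letters $G,H,K$ denote \emph{groups}, that is, non-empty subsets of $\agents$.

\begin{definition}[Simplicial model]
A simplicial model $\mathcal C=(C,\chi,l)$ consists of a non-empty family $C$ of non-empty finite sets of vertices, called faces, that is closed under non-empty subsets; a coloring $\chi$ of the vertices by agents that is injective on each face; and a label $l(v)\subseteq P_{\chi(v)}$ for each vertex $v$. We put $l(X):=\bigcup_{v\in X}l(v)$.
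\end{definition}

\begin{definition}[Language and semantics]
The fragments $\Ls_G$ are generated by
\[
\varphi::=\top\mid p_a\ (a\in G)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\D_H\psi\ \ (H\subseteq G,\ \psi\in\Ls_H),
\]
and $\Ls:=\Ls_\agents$. At a face $X$, the constant $\top$ and the connectives are classical, $p_a$ holds iff $p_a\in l(X)$, and
\[
\mathcal C,X\models\D_H\psi\iff H\subseteq\chi(X)\text{ and }\mathcal C,Y\models\psi\text{ whenever }H\subseteq\chi(X\cap Y),
\]
where $Y$ ranges over $C$. We write $\models\varphi$ if $\varphi$ holds at every face of every model.
\end{definition}

Thus $\Ls_H\subseteq\Ls_G$ for $H\subseteq G$, and $E_G:=\D_G\top$ holds at $X$ iff $G\subseteq\chi(X)$. Two faces $X,X'$, possibly of different models, \emph{agree on $G$} if each $a\in G$ is either absent from both, or present in both with the same label.

\begin{lemma}[Locality]
\label{lem:local}
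Let $\varphi\in\Ls_G$.
\begin{enumerate}
\item Faces that agree on $G$ give $\varphi$ the same truth value.
\item $\models\D_G\varphi\leftrightarrow E_G\wedge\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a given $\varphi$, item 1 implies item 2. Indeed, if $G\subseteq\chi(X)$, then the faces $Y$ with $G\subseteq\chi(X\cap Y)$ include $X$, and they all agree with $X$ on $G$.

We prove item 1 by induction on $\varphi$, for all $G$ at once. The atomic and Boolean cases are immediate. For $\D_H\psi$ with $H\subseteq G$, the induction hypothesis gives item 2 for $\psi$, so the formula is equivalent to $E_H\wedge\psi$. Faces that agree on $G$ agree on $H$, and hence on both conjuncts. \qed
\end{proof}

\section{Soundness and Completeness of DSL}
\label{sec:SC1}

\begin{definition}[Axiom system DSL {\cite[Definition 8]{CR}}]
The axioms are the propositional tautologies and those instances of the following schemata that belong to the language:
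\[
\begin{array}{ll@{\qquad}ll}
\mathbf{K}&\D_G(\varphi\to\psi)\to(\D_G\varphi\to\D_G\psi)&\mathbf{T}&\D_G\varphi\to\varphi\\[2pt]
\mathbf{C}&\D_G\varphi\wedge\D_G\psi\to\D_G(\varphi\wedge\psi)&\mathbf{4}&\D_G\varphi\to\D_G\D_G\varphi\\[2pt]
\mathbf{RE}&E_G\wedge\neg\D_G\varphi\to\D_G\neg\D_G\varphi&\mathbf{WN}&p_a\to\D_{\{a\}}p_a\\[2pt]
\mathbf{MON}&E_G\wedge\D_H\varphi\to\D_G\varphi\quad(H\subseteq G)&\mathbf{EM}&E_G\to E_H\quad(H\subseteq G)\\[2pt]
\mathbf{EU}&E_H\wedge E_K\to E_{H\cup K}&\mathbf{NE}&\bigvee_{a\in\agents}E_{\{a\}}
\end{array}
\]
The rules are modus ponens and \textbf{RM}: from $\vdash\varphi\to\psi$, with $\varphi,\psi\in\Ls_G$, infer $\vdash\D_G\varphi\to\D_G\psi$.
\end{definition}

\begin{theorem}[Soundness]
\label{thm:sound}
Every theorem of \textbf{DSL} is valid.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, we may read $\D_G\varphi$ as $E_G\wedge\varphi$. Then \textbf{K}, \textbf{T}, \textbf{C}, \textbf{4}, \textbf{RE} and \textbf{MON} become tautologies, and both rules preserve validity. Axiom \textbf{WN} holds because only an $a$-vertex can carry $p_a$. Axioms \textbf{EM}, \textbf{EU} and \textbf{NE} hold because $E_G$ expresses $G\subseteq\chi(X)$, and $\chi(X)\neq\varnothing$. \qed
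\end{proof}

The main step is that the axioms prove the equivalence just used.

\begin{lemma}[Collapse]
\label{lem:collapse}
For every $\varphi\in\Ls_G$, $\ \vdash\D_G\varphi\leftrightarrow E_G\wedge\varphi$.
\end{lemma}

\begin{proof}
From left to right, use \textbf{T}, and \textbf{RM} on $\varphi\to\top$. For the converse, fix $G$ and derive $E_G\wedge\varphi\to\D_G\varphi$ by induction on $\varphi$.
\begin{itemize}
\item $\varphi=\top$: this is a tautology, since $\D_G\top$ is $E_G$.
\item $\varphi=p_a$: \textbf{WN} gives $\D_{\{a\}}\varphi$, and \textbf{MON} gives $\D_G\varphi$.
\item $\varphi=\D_H\psi$: \textbf{4} gives $\D_H\varphi$, and \textbf{MON} gives $\D_G\varphi$.
\item $\varphi=\psi\wedge\theta$: use the induction hypothesis and \textbf{C}.
\item $\varphi=\neg\psi$: the induction hypothesis can be written $\vdash\neg\D_G\psi\to(E_G\to\neg\psi)$. By \textbf{T}, by \textbf{RE}, and by \textbf{RM} on this implication, each of the following formulas provably implies the next:
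\[
E_G\wedge\neg\psi,\qquad E_G\wedge\neg\D_G\psi,\qquad\D_G\neg\D_G\psi,\qquad\D_G(E_G\to\neg\psi).
\]
Axiom \textbf{4} for $\top$ reads $E_G\to\D_GE_G$, so \textbf{K} yields $\D_G\neg\psi$. \qed
\end{itemize}
\end{proof}

\begin{definition}[Translation]
The map $t$ fixes $\top$ and the variables, commutes with $\neg$ and $\wedge$, and satisfies $t(\D_G\varphi):=E_G\wedge t(\varphi)$.
\end{definition}

\begin{theorem}[Completeness]
\label{thm:static}
For every $\varphi\in\Ls$, $\models\varphi$ implies $\vdash\varphi$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:collapse} gives $\vdash\varphi\leftrightarrow t(\varphi)$ by induction on $\varphi$. So $t(\varphi)$ is valid by soundness, and it suffices to derive it.

Regard the variables of $\varphi$ and the formulas $E_G$ as propositional letters; $t(\varphi)$ is a Boolean formula in these. Let $\Theta$ be the conjunction of \textbf{NE}, the finitely many instances of \textbf{EM} and \textbf{EU}, and the formulas $p_a\to E_{\{a\}}$ for $p_a$ in $\varphi$. The last of these follow from \textbf{WN} and Lemma~\ref{lem:collapse}, so $\vdash\Theta$. We claim that $\Theta\to t(\varphi)$ is a tautology, which finishes the proof.

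Take a truth assignment to the letters that satisfies $\Theta$, and let $S$ be the set of agents $a$ for which $E_{\{a\}}$ is true. Then $S\neq\varnothing$ by \textbf{NE}, and $E_G$ is true iff $G\subseteq S$, by \textbf{EM} and \textbf{EU}. Every true variable belongs to an agent in $S$. Form the model whose faces are the non-empty subsets of $S$, in which the vertex $a$ has color $a$ and is labeled by the true variables from $P_a$. At the face $S$, every letter has its assigned value. Since $t(\varphi)$ holds at this face, the assignment satisfies it.\footnote{Validity on strictly impure models, those with a maximal face that omits some agent, also suffices when $|\agents|\geq2$. Add an isolated vertex to this model; no letter changes its value at $S$.} \qed
\end{proof}

\section{Properties of DSL}
\label{sec:prop}

\begin{corollary}
\label{cor:np}
Every satisfiable formula of $\Ls$ is satisfied in a model consisting of one simplex and its faces. Satisfiability is in NP, and it is NP-complete if some $P_a$ is infinite.
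\end{corollary}

\begin{proof}
By Lemma~\ref{lem:local} with $G=\agents$, deleting all faces not contained in $X$ preserves truth at $X$. To test satisfiability, guess $\chi(X)$ and the values of the variables of $\varphi$, and evaluate $t(\varphi)$, which has linear size. For hardness, a Boolean formula over $P_a$ is satisfiable in a simplicial model iff it is classically satisfiable. \qed
\end{proof}

\section{Dynamic Deontic Logic on Simplicial Complexes}
\label{sec:DDSL}

\begin{definition}[Update models and language]
An update model $\mathcal U$ is a colored simplicial complex in which each vertex $\alpha_a$, of color $a$, carries a commitment formula $\com(\alpha_a)\in\Ld_{\{a\}}$. An action $\alpha_H=\{\alpha_a\}_{a\in H}$ is a face of $\mathcal U$ with color set $H$. For $K\subseteq H$, its subface with color set $K$ is written $\alpha_K$. We put
\[
\com(\alpha_H):=\bigwedge\nolimits_{a\in H}\com(\alpha_a),\qquad\pi(\alpha_H):=E_H\wedge\com(\alpha_H).
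\]
The fragments $\Ld_G$ are generated by the static clauses, read over the enlarged language, together with $[\alpha_H]\psi$ for $H\subseteq G$ and $\psi\in\Ld_H$. The full language is $\Ld:=\Ld_\agents$.
\end{definition}

Formulas and update models are built together, each from objects already constructed. Accordingly, in an induction on formulas, the immediate constituents of $[\alpha_H]\psi$ are $\psi$ and the commitment formulas of the update model of $\alpha_H$. This covers the update models with static commitment formulas in \cite{CR} and their iterated compositions.

\begin{definition}[Composition]
The model $\mathcal U;\mathcal U'$ has the faces $\alpha_H;\beta_H:=\{\alpha_a;\beta_a\}_{a\in H}$, for actions $\alpha_H$ of $\mathcal U$ and $\beta_H$ of $\mathcal U'$. The vertex $\alpha_a;\beta_a$ has color $a$, and $\com(\alpha_a;\beta_a):=\neg[\alpha_a]\neg\com(\beta_a)$.
\end{definition}

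\begin{definition}[Product update and semantics]
The faces of $\mathcal C\otimes\mathcal U$ are the sets $(X,\alpha_H):=\{(v,\alpha_{\chi(v)})\mid v\in X\}$ with $\chi(X)=H$ and $\mathcal C,X\models\com(\alpha_H)$. Each vertex $(v,\alpha_a)$ keeps the color and label of $v$. Writing $X_H$ for the set of vertices of $X$ with colors in $H$, we declare $\mathcal C,X\models[\alpha_H]\psi$ iff
\[
H\subseteq\chi(X)\text{ and }\mathcal C,X_H\models\com(\alpha_H)\quad\text{imply}\quad\mathcal C\otimes\mathcal U,(X_H,\alpha_H)\models\psi.
\]
\end{definition}

\begin{lemma}[Dynamic locality]
\label{lem:dlocal}
Lemma~\ref{lem:local} holds for $\Ld_G$. Moreover, for $\psi\in\Ld_H$,
\begin{equation}
\label{eq:action}
\models[\alpha_H]\psi\leftrightarrow(\pi(\alpha_H)\to\psi).
\end{equation}
\end{lemma}

\begin{proof}
We add the case $[\alpha_H]\psi$ to the induction of Lemma~\ref{lem:local}. By the induction hypothesis, each commitment formula of $\mathcal U$ depends only on the vertex of its own agent. Hence $\mathcal C\otimes\mathcal U$ is closed under non-empty subsets,\footnote{In particular, the stability condition that \cite{CR} imposes on commitment formulas holds automatically.} and the antecedent of the truth clause is equivalent to $\mathcal C,X\models\pi(\alpha_H)$. When it holds, $(X_H,\alpha_H)$ is a face that agrees with $X$ on $H$, so the two faces give $\psi$ the same value. This proves \eqref{eq:action}. Its right side is a Boolean combination of $E_H$ and constituents of $[\alpha_H]\psi$, so it has the same value at faces that agree on any $G\supseteq H$. \qed
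\end{proof}

\section{Soundness and Completeness of DDSL$^+$}
\label{sec:SC2}

\begin{definition}[Reduction axioms]
The system \textbf{DDSL} of \cite{CR} has the axioms and rules of \textbf{DSL}, over $\Ld$, together with
\[
\begin{array}{l@{\quad}l@{\quad}l}
\mathbf{R1}&[\alpha_H]p_a\leftrightarrow(\pi(\alpha_H)\to p_a)&(a\in H)\\
\mathbf{R2}&[\alpha_H]\neg\varphi\leftrightarrow(\pi(\alpha_H)\to\neg[\alpha_H]\varphi)\\
\mathbf{R3}&[\alpha_H](\varphi\wedge\psi)\leftrightarrow[\alpha_H]\varphi\wedge[\alpha_H]\psi\\
\mathbf{R4a}&[\alpha_H]\D_K\varphi\leftrightarrow(\pi(\alpha_H)\to\D_K[\alpha_H]\varphi)&(K\subseteq H)\\
\mathbf{R4b}&[\alpha_H]\D_K\varphi\leftrightarrow\neg\pi(\alpha_H)&(K\not\subseteq H)\\
\mathbf{R5}&[\alpha_H][\beta_H]\varphi\leftrightarrow[\alpha_H;\beta_H]\varphi.
\end{array}
\]
The system \textbf{DDSL}$^+$ has, in addition,
\[
\begin{array}{l@{\quad}l@{\quad}l}
\mathbf{R0}&[\alpha_H]\top\\
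\mathbf{R6}&[\alpha_H]\varphi\leftrightarrow(\pi(\alpha_H)\to[\alpha_K]\varphi)&(K\subsetneq H,\ \varphi\in\Ld_K).
\end{array}
\]
\end{definition}

As before, a schema stands for its instances in the language. Thus \textbf{R4b} has no instances, and \textbf{R4a} has instances only for $K=H$, since $\D_K[\alpha_H]\varphi$ requires $H\subseteq K$. This leaves three shapes that \textbf{DDSL} does not reduce: $[\alpha_H]\top$ and, for $K\subsetneq H$, both $[\alpha_H]\D_K\psi$ and $[\alpha_H][\beta_K]\psi$. We use \textbf{R0} and \textbf{R6} on these shapes only.

\begin{theorem}[Soundness]
\label{thm:dsound}
Every theorem of \textbf{DDSL}$^+$, and hence of \textbf{DDSL}, is valid.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dlocal}, the proof of Theorem~\ref{thm:sound} applies to the static axioms and rules. Read $[\alpha_H]\varphi$ as $\pi(\alpha_H)\to\varphi$ and $\D_H\varphi$ as $E_H\wedge\varphi$. Then \textbf{R0}--\textbf{R3} and \textbf{R4a} become tautologies, and \textbf{R6} holds because $\pi(\alpha_H)$ implies $\pi(\alpha_K)$. Finally, $\com(\alpha_a;\beta_a)$ is equivalent to $\pi(\alpha_a)\wedge\com(\beta_a)$. So $\pi(\alpha_H;\beta_H)$ is equivalent to $\pi(\alpha_H)\wedge\pi(\beta_H)$, which gives \textbf{R5}. \qed
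\end{proof}

Extend the translation by
\[
t([\alpha_H]\psi):=\big(E_H\wedge t(\com(\alpha_H))\big)\to t(\psi).
\]
By induction, $t$ maps $\Ld_G$ into $\Ls_G$. In the next lemma the induction is on the formula alone, and the action is arbitrary. This is why composing actions needs no termination argument.

\begin{lemma}[Reduction]
\label{lem:red}
For all $H$, all $\varphi\in\Ld_H$ and all actions $\alpha_H$, the system \textbf{DDSL}$^+$ derives
\[
\text{\upshape(a)}\ \ \varphi\leftrightarrow t(\varphi),\qquad\qquad\text{\upshape(b)}\ \ [\alpha_H]\varphi\leftrightarrow(\pi(\alpha_H)\to t(\varphi)).
\]
\end{lemma}

\begin{proof}
We prove both claims by induction on $\varphi$.

\emph{Claim (a).} The atomic and Boolean cases are propositional. For $\D_K\psi$, apply \textbf{RM} to (a) for $\psi$, and then Lemma~\ref{lem:collapse} to the static formula $t(\psi)$. For $[\beta_K]\psi$, use (b) for $\psi$ and (a) for the formulas $\com(\beta_a)$.

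\emph{Claim (b).} The cases $\top$, $p_a$, $\neg$ and $\wedge$ follow from \textbf{R0}--\textbf{R3} and the induction hypothesis. Otherwise $\varphi$ is $\D_K\psi$ or $[\beta_K]\psi$, so $\varphi\in\Ld_K$. If $K\subsetneq H$, then $\vdash\pi(\alpha_H)\to\pi(\alpha_K)$ by \textbf{EM}, and \textbf{R6} reduces the claim for $\alpha_H$ to the claim for $\alpha_K$. We may therefore assume $K=H$.
\begin{itemize}
\item $\varphi=\D_H\psi$: by \textbf{R4a}, it suffices to derive
\[
\pi(\alpha_H)\to\big(\D_H[\alpha_H]\psi\leftrightarrow E_H\wedge t(\psi)\big).
\]
From left to right, use \textbf{T} and (b) for $\psi$. Conversely, (b) for $\psi$ gives $\vdash t(\psi)\to[\alpha_H]\psi$. So $E_H\wedge t(\psi)$ implies $\D_Ht(\psi)$ by Lemma~\ref{lem:collapse}, and then $\D_H[\alpha_H]\psi$ by \textbf{RM}.

\item $\varphi=[\beta_H]\psi$: for each $a\in H$, \textbf{R2} and (b) for the constituent $\com(\beta_a)$ give $\vdash\com(\alpha_a;\beta_a)\leftrightarrow\pi(\alpha_a)\wedge t(\com(\beta_a))$. Taking the conjunction over $a$ and using \textbf{EM}, we get
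\[
\vdash\pi(\alpha_H;\beta_H)\leftrightarrow\pi(\alpha_H)\wedge t(\com(\beta_H)).
\]
Now \textbf{R5}, and (b) for $\psi$ with the action $\alpha_H;\beta_H$, give
\[
\vdash[\alpha_H]\varphi\leftrightarrow\big(\pi(\alpha_H)\wedge t(\com(\beta_H))\to t(\psi)\big).
\]
This is propositionally equivalent to (b), since $E_H$ is a conjunct of $\pi(\alpha_H)$. \qed
\end{itemize}
\end{proof}

\begin{theorem}[Completeness]
\label{thm:dynamic}
Every valid formula of $\Ld$ is derivable in \textbf{DDSL}$^+$.
\end{theorem}

\begin{proof}
If $\varphi$ is valid, so is the static formula $t(\varphi)$, by Lemma~\ref{lem:red}(a) and soundness. Theorem~\ref{thm:static} derives $t(\varphi)$, and Lemma~\ref{lem:red}(a) then derives $\varphi$. \qed
\end{proof}

It remains to show that the original system does need repair. The completeness proofs above do not depend on this.

\begin{proposition}[Incompleteness of DDSL]
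\label{prop:gap}
Let $\alpha_H$ be an action whose commitment formulas are all $\top$.
\begin{enumerate}
\item \textbf{DDSL} does not derive the valid formula $[\alpha_H]\top$.
\item If $H=\{a,b\}$ with $a\neq b$, then \textbf{DDSL} together with \textbf{R0} does not derive the valid formula $[\alpha_H][\alpha_a]\top$.
\end{enumerate}
Both statements remain true if instances of the schemata that violate stratification are admitted.
\end{proposition}

\begin{proof}
Both formulas are valid by \eqref{eq:action}. Fix $\varepsilon\in\{0,1\}$. We define truth-value maps $v$ and $w_G$ on all formulas, stratified or not. They respect $\neg$ and $\wedge$, make every variable true, and satisfy
\begin{align*}
v(\top)&=1,\qquad v(\D_K\varphi)=v(\varphi),\qquad w_G(\top)=\varepsilon,\\
v([\beta_G]\varphi)&=v(\com(\beta_G))\to w_G(\varphi),\\
w_G(\D_K\varphi)&=w_G(\varphi)\quad\text{for }K\subseteq G,\\
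w_G([\gamma_G]\varphi)&=\Big(\bigwedge\nolimits_{a\in G}w_{\{a\}}(\com(\gamma_a))\Big)\to w_G(\varphi).
\end{align*}
In the remaining cases, $\D_K\varphi$ with $K\not\subseteq G$ and $[\gamma_K]\varphi$ with $K\neq G$, the value of $w_G$ is $0$.

Since $v$ ignores each $\D_K$, it makes the static axioms true, and both rules preserve truth under $v$. Also $v(\pi(\beta_G))=v(\com(\beta_G))$, so the clauses directly verify \textbf{R1}--\textbf{R3}, \textbf{R4a} and \textbf{R4b}. For \textbf{R5}, the definition of composition gives
\[
v(\com(\beta_a;\gamma_a))=v(\com(\beta_a))\wedge w_{\{a\}}(\com(\gamma_a)).
\]
Hence $[\beta_G][\gamma_G]\varphi$ and $[\beta_G;\gamma_G]\varphi$ both receive the value
\[
\Big(v(\com(\beta_G))\wedge\bigwedge\nolimits_{a\in G}w_{\{a\}}(\com(\gamma_a))\Big)\to w_G(\varphi).
\]
So $v$ makes every theorem of \textbf{DDSL} true. For $\varepsilon=0$ we have $v([\alpha_H]\top)=0$, which proves item 1. For $\varepsilon=1$ all instances of \textbf{R0} are true as well, while $v([\alpha_H][\alpha_a]\top)=w_H([\alpha_a]\top)=0$, which proves item 2. \qed
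\end{proof}

\section{Conclusion and Further Work}
\label{sec:concl}

In the stratified language, $\D_G\varphi$ amounts to $E_G\wedge\varphi$, and $[\alpha_H]\varphi$ amounts to $\pi(\alpha_H)\to\varphi$. Deriving these equivalences proves the completeness of \textbf{DSL} as originally axiomatized, and that of \textbf{DDSL} once \textbf{R0} and \textbf{R6} are added.

The argument depends on stratification. Some informal examples in \cite{CR} use expressions such as $\D_{\{a\}}(p_a\wedge p_b)$, which lie outside the grammar and for which the collapse fails. By Lemma~\ref{lem:local}, a logic meant to describe how different faces fit together must go beyond the stratified language, and its completeness would need a different proof.

\end{document}
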